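# D-optimal Interrogation of Large Random Recurrent Neural Networks: A Staircase Law in the Number of Control Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the non-greedy D-optimal (infomax) interrogation problem in the limit of large random tanh networks. The network has $d$ observed neurons, one recurrent delay, independent Gaussian weights of any fixed gain, and Gaussian noise of known level $\sigma>0$. It is stimulated with bounded power through $c=d^{\alpha+o(1)}$ channels, $\alpha<1$, along one trajectory of polynomial length $T\gg d$. For $c\to\infty$ and $\alpha\ne\frac13,\frac15,\dots$ we determine, up to $o(1)$, the largest information per synapse that any closed-loop strategy can collect. It is the value of a concave problem for a scalar power envelope, and it is attained without feedback. As a function of $\alpha$ it is a staircase that can jump only at $\frac13,\frac15,\dots$. At gain below one and weak noise, every $\alpha>0$ improves on passive observation by a factor of order $\sigma^{-2}$, whereas $d^{o(1)}$ channels give only a bounded factor. At large gain the zero stimulus is optimal, and the greedy infomax rule is strictly worse.

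## 1 Introduction

An experimenter who records from many neurons can usually stimulate them through far fewer channels. It is therefore important to know how much faster the synapses can be identified with well-chosen stimuli, and how many channels this takes. For responses without memory, choosing each stimulus by information maximization has an asymptotic theory [1]. The principle also has efficient implementations for single neurons [2].

We study the recurrent neural network (RNN) model of Póczos and Lőrincz [3,4]. They placed the noise inside an invertible nonlinearity, which makes the Bayesian update exact, and derived the greedy D-optimal stimulus. They left open the efficiency of this rule and the optimization of the whole experiment. The difficulty is that a stimulus changes all later regressors through the unknown weights.

Later work includes greedy design for linear systems [5], receding-horizon design [6], and finite-sample guarantees for active identification [7,8,9]. Where these guarantees are optimal, the benchmark is itself an optimization over the policies of the given system. We evaluate the optimum for the standard random network [10,11], including its chaotic regime. We know of no earlier evaluation for a high-dimensional nonlinear recurrent model.

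Under the assumptions of Section 2, our contributions are the following.

- (i) We bound the information of every closed-loop interrogation by an explicit functional of its sequence of stimulus powers.
- (ii) We show that independent random stimulus directions attain the bound, provided that $c\to\infty$ and $\alpha\neq\frac13,\frac15,\dots$. Feedback then has no asymptotic value.
- (iii) At gain below one, each of these exceptional exponents is a true jump of the optimum when the noise is weak enough.
- (iv) When the gain or the noise is large, the greedy rule of [3] is strictly worse than no stimulation.

Section 2 describes the model and Section 3 the Bayesian criterion. Section 4 states the solution. Sections 5 and 6 prove it, and Section 7 derives (iii) and (iv). Section 8 compares the result with earlier work and lists its limitations.

## 2 The Model

Let $g=\tanh$. Scalar functions act coordinatewise on vectors. The observed activities $r_t\in\mathbb R^d$ obey
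$$y_t=Fr_{t-1}+Bu_t+\sigma\xi_t,\qquad r_t=g(y_t),\qquad r_0=0, \tag{1}$$
where the $\xi_t$ are independent standard Gaussian vectors. The stimulus $u_t\in\mathbb R^c$ has *power* $p_t=|u_t|^2\le P$. Under the prior the weights are independent, with $F_{ij}\sim\mathcal N(0,\gamma^2/d)$ and $B_{ij}\sim\mathcal N(0,1)$. The constants $\gamma,\sigma,P>0$ are fixed and known.

An *interrogation* chooses each $u_t$, $t\le T$, from the earlier observations and an independent random seed. Throughout,
$$d\to\infty,\qquad \frac{\log c}{\log d}\to\alpha\in[0,1),\qquad \frac Td\to\infty,\qquad \log T=O(\log d).$$

We write $|\cdot|$ for the Euclidean or Frobenius norm. For $h\in\mathbb R^d$ let $\|h\|=|h|/\sqrt d$ and $\langle h\rangle=d^{-1}\sum_ih_i$. For matrices let $\tau=d^{-1}\mathrm{tr}$, $\|X\|_1=\tau(\sqrt{XX^T})$ and $\|X\|_2^2=\tau(XX^T)$. Put
$$\ell^2=\gamma^2+P,\qquad \theta=\ell^2/(\ell^2+\sigma^2)<1.$$
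Constants $C_0$ depend only on $\gamma,\sigma,P$. Constants $C$ may also depend on other quantities held fixed as $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one.

For a standard normal $Z$ let $G_s(h)=Eg(h+\sqrt sZ)$ and $V_s(h)=\mathrm{Var}\,g(h+\sqrt sZ)$. Hermite expansion gives
$$sG_s'(h)^2\le V_s(h),\qquad \mathrm{Var}\,G_{s-\rho^2}(h+\rho Z)\le\frac{\rho^2}{s}V_s(h), \tag{2}$$
and, for jointly Gaussian $Y,\tilde Y$ with the same law,
$$E\big(\phi(Y)-\phi(\tilde Y)\big)^2\le E(Y-\tilde Y)^2\,E\phi'(Y)^2. \tag{3}$$

## 3 Bayesian Approach

Set $A=[\sqrt dF/\gamma,\ B]$ and $x_t=[\gamma r_{t-1}/\sqrt d;\ u_t]$. Then $A$ has standard Gaussian entries, $|x_t|\le\ell$, and $y_t=Ax_t+\sigma\xi_t$. Outside an event of exponentially small probability, $\|A\|_{op}\le3\sqrt d$.

As in [3], the posterior rows of $A$ are independent Gaussians with precision $K_T=\mathrm{Id}+\sigma^{-2}\sum_{t\le T}x_tx_t^T$. The mutual information between $A$ and the data is thus $I=\frac d2E\log\det K_T$. We normalize it by
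$$J=\frac{2I}{d^2}+\log\lambda,\qquad \lambda=\frac{\sigma^2d}{\gamma^2T}.$$
Raising $J$ by $\log a$ is worth as much as lengthening the experiment $a$ times. Let $\hat\Sigma=T^{-1}\sum_{t<T}r_tr_t^T$.

**Lemma 3.1.** *For $0<\delta<1/2$, uniformly over interrogations,*
$$-\frac{C_0}{\log(1/\delta)}-o(1)\le J-E\tau\log(\hat\Sigma+\delta)\le o(1).$$

*Proof.* The upper left block of $K_T$ is $(\hat\Sigma+\lambda)/\lambda$. Its Schur complement has $c$ eigenvalues in $[1,1+TP/\sigma^2]$. Hence $J=E\tau\log(\hat\Sigma+\lambda)+o(1)$, which gives the upper bound.

For the lower bound we may condition on an $A$ with $\|A\|_{op}\le3\sqrt d$, because $|\log\lambda|=O(\log d)$. Form $\bar\Sigma$ by replacing each $r_tr_t^T$ by its expectation over $\xi_t$. Orthogonality of martingale increments gives $E\|\hat\Sigma-\bar\Sigma\|_2^2\le d/T$.

Let $\mu_i$ be the time average of $|(Ax_t)_i|$, so that $\|\mu\|\le3\ell$. By (2), $V_{\sigma^2}(h)\ge e^{-4|h|}/C_0$. Jensen's inequality then gives $\bar\Sigma\succeq\mathrm{diag}(e^{-4\mu_i})/C_0$. By Chebyshev's inequality, $z\tau((\bar\Sigma+z)^{-1})\le C_0/\log^2z$ for $0<z<1$.

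The function $n(z)=Ez\tau((\hat\Sigma+z)^{-1})$ is increasing. For $\lambda\le z\le\delta$ the resolvent identity yields
$$n(z)\le n(z^{1/4})\le \frac{C_0}{\log^2z}+z^{-1/4}\sqrt{d/T}\le \frac{C_0}{\log^2z}.$$
Finally, $E\tau\log(\hat\Sigma+\delta)-E\tau\log(\hat\Sigma+\lambda)=\int_\lambda^\delta n(z)\,dz/z$. ∎

## 4 The Infomax Problem for Large Networks

For a centered Gaussian pair with variances $v$ and covariance $q$, let
$$\kappa(v,q)=Eg(Y)g(\tilde Y)=\sum_{n\text{ odd}}\frac{q^n}{n!}\big(Eg^{(n)}(\sqrt vZ)\big)^2. \tag{4}$$
Given powers $p_t\in[0,P]$, consider for $z\in[0,1]$ the scalar recursion
$$\begin{aligned}
v_t&=\sigma^2+p_t+\gamma^2\kappa_{t-1},&\kappa_t&=\kappa(v_t,v_t),\\
q_t(z)&=zp_t+\gamma^2\chi_{t-1}(z),&\chi_t(z)&=\kappa(v_t,q_t(z)),
\end{aligned}\tag{5}$$
and put $a_t=Eg'(\sqrt{v_t}Z)$. The recursion is *at rest* when $\kappa_t=\chi_t=0$.

**Lemma 4.1.** *One step of (5) contracts $\log v$ by the factor $\theta$. For fixed $v_{t-1}$, the map $q_{t-1}/v_{t-1}\mapsto q_t/v_t$ takes values in $[-\theta,\theta]$ and contracts hyperbolic distance by $\theta$. Moreover, $\prod_{i=0}^{j-1}\gamma^2a_{t-i}^2\le C_0\theta^j$.*

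*Proof.* The function $\kappa(v,v)$ increases and $\kappa(v,v)/v$ decreases, which proves the first claim. The second map is a power series whose nonnegative coefficients sum to at most $\theta$, so the Schwarz–Pick lemma applies. The last claim follows from $\gamma^2a_t^2v_t\le\gamma^2\kappa_t\le\theta v_{t+1}$. ∎

For a two-sided sequence $p$, start (5) at rest at time $-L$ and let $L\to\infty$. By the lemma the solutions converge, uniformly in $p$ and $z$. Each $\chi_t$ is an odd power series whose nonnegative coefficients sum to at most one. By compactness, each coefficient also converges uniformly in $p$.

For $k\in\{1,3,5,\dots,\infty\}$, let $[\chi]_k$ be the sum of the coefficients of degree at most $k$. Define
$$f_t=\kappa_t-[\chi_t]_k,\qquad e_t=f_t-\gamma^2a_t^2f_{t-1}.$$
With $\kappa_t^\sharp(q)=\kappa(v_t,q)-a_t^2q$, substitution in (5) gives
$$e_t=\sigma^2a_t^2+\kappa_t^\sharp(v_t)-[\kappa_t^\sharp\circ q_t]_k\ \ge\ \sigma^2a_t^2\ \ge\ 1/C_0. \tag{6}$$

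Let $\mathsf F$ be a standard circular element, the limit of $F/\gamma$ in normalized traces of polynomials. For a stationary law $\nu$ on $[0,P]^{\mathbb Z}$ put
$$\beta_j(\nu)=E_\nu\Big[e_{-j}\prod_{i=0}^{j-1}\gamma^2a_{-i}^2\Big],\qquad
\Phi_k(\nu)=\tau\log\sum_{j\ge0}\beta_j(\nu)\,\mathsf F^j\mathsf F^{*j}. \tag{7}$$
The map $\nu\mapsto\beta(\nu)\in\ell^1$ is affine and weakly continuous, and $\beta_0\ge1/C_0$. Therefore $\Phi_k$ is concave and continuous, and it has a maximum $\Phi_k^*$. By Dini's theorem, $\Phi_k\downarrow\Phi_\infty$ uniformly.

Let $\hat\nu$ be the uniform law on the shifts of the periodic extension of $p_1,\dots,p_T$.

**Theorem 4.2.** *In the setting of Section 2, let $k$ be odd with $\alpha<1/k$, or let $k=\infty$ and $\alpha=0$.*

*(i) Uniformly over all interrogations, $J\le E\Phi_k(\hat\nu)+o(1)$.*

*(ii) Suppose also that $\alpha>1/(k+2)$ if $k$ is finite, and that $c\to\infty$ if $k=\infty$. If the powers are deterministic and the stimulus directions are independent and uniform, then $J=\Phi_k(\hat\nu)+o(1)$. Consequently*
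$$\boxed{\ \sup_{\text{interrogations}}I=\frac{d^2}2\Big(\log\frac{\gamma^2T}{\sigma^2d}+\Phi_k^*+o(1)\Big),\ }$$
*and the open-loop scheme of Table 1 attains this value.*

The last assertion uses the fact that every stationary law on $[0,P]^{\mathbb Z}$ is the limit of $\hat\nu$ along the initial segments of some deterministic sequence [12].

**Table 1.** An asymptotically optimal interrogation

| Stage | Operation |
|---|---|
| Before the experiment | Maximize (7), and choose powers $p_t$ whose empirical law tends to the maximizer |
| Control | Apply $u_t=\sqrt{p_t}\,\vartheta_t$, with $\vartheta_t$ drawn uniformly from the unit sphere of $\mathbb R^c$ |
| Observation and update | Compute $y_t=g^{-1}(r_t)$ and update the Gaussian posterior |

The reason for the staircase is a dimension count. The part of the response that has degree $n$ in the stimuli occupies about $c^n$ directions. It is invisible to the normalized determinant if $c^n\ll d$, and acts like full-dimensional noise if $c^n\gg d$. The number $f_t$ is the variance left after the invisible part is removed.

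## 5 Estimating the Second Moments

We first express $\hat\Sigma$ through short stimulus histories. Closed-loop stimuli depend on the weights and on the noise, so the estimates must hold for all states and stimuli simultaneously.

### 5.1 Short Times

A *word* is a product of factors $F$, $F^T$ and diagonal matrices with entries bounded by a fixed constant. It is *unbalanced* if the numbers of $F$'s and $F^T$'s differ.

To define the *free value* of a word, write it around a circle and sum over the noncrossing pairings that match each $F$ with an $F^T$. Each pair contributes a factor $\gamma^2$. Each region contributes $\tau$ of the product of its diagonal matrices. The next lemma uses the concentration argument of Voiculescu [13].

**Lemma 5.1.** *W.h.p., $\tau$ of every word of fixed length is within $o(1)$ of its free value, simultaneously for all diagonal factors.*

*Proof.* For fixed diagonal factors, Wick's formula gives the free value as the expectation, with a uniform error $O(1/d)$. On $\{\|F\|_{op}\le3\gamma\}$ the normalized trace is a $C/d$-Lipschitz function of the standard Gaussian entries. Extend it to a globally Lipschitz function, which changes its mean by $o(1)$. A deviation of $\varepsilon$ then has probability at most $2e^{-\varepsilon^2d^2/C}$. An entrywise net of the diagonal factors has only $e^{O(d)}$ points. ∎

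In the rest of this section, $o(1)$ estimates at fixed $A$ refer to the event on which these conclusions hold and $\|A\|_{op}\le3\sqrt d$.

Unbalanced words have free value zero. Call $X=(FD_1\cdots FD_j)(F\tilde D_1\cdots F\tilde D_j)^T$ *nested*. Put $\omega(X)=\prod_i\gamma^2\tau(D_i\tilde D_i)$ and $X^\circ=X-\omega(X)$. For nested $X,Y$ and bounded diagonal $\Delta,\tilde\Delta$,
$$\tau(\Delta X^\circ)=o(1),\qquad |\tau(\Delta X^\circ\tilde\Delta Y^\circ)|\le C|\tau(\Delta)|+o(1). \tag{8}$$
The first relation holds because $X$ has only one admissible pairing. For the second, the first $F$ of $\Delta X\tilde\Delta Y$ must be paired with the last letter of $X$ or of $Y$. The former pairing is cancelled by the centering. In the latter, $\Delta$ is alone in its region.

Now fix $F$ and let $\zeta$ be a standard Gaussian $d\times n$ matrix, with $n$ fixed. Consider
$$y_j=Fr_{j-1}+b_j+\zeta R_j,\qquad r_j=g_j(y_j),\qquad r_0=0,$$
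and a second copy $\tilde y_j,\tilde r_j$ with $\tilde R_j$ in place of $R_j$. The vectors $b_j$ are arbitrary, $|R_j|=|\tilde R_j|\le C$, and each $g_j$ is $G_s$ for some $s\ge0$.

Starting from zero, define
$$h_j=Fm_{j-1}+b_j,\quad s_j=|R_j|^2+\gamma^2\langle\mathrm{Var}\,g_{j-1}(Y_{j-1})\rangle,\quad q_j=R_j^T\tilde R_j+\gamma^2\tau(N_{j-1}).$$
Here $(Y_{ji},\tilde Y_{ji})$ is a Gaussian pair with means $h_{ji}$, variances $s_j$ and covariance $q_j$, and
$$m_j=Eg_j(Y_j),\qquad\bar D_j=\mathrm{diag}\,Eg_j'(Y_j),\qquad N_j=\mathrm{diag}\,\mathrm{Cov}\big(g_j(Y_{ji}),g_j(\tilde Y_{ji})\big),$$
$$S_j=\bar D_j\big(FS_{j-1}F^T-\gamma^2\tau(N_{j-1})\big)\bar D_j+N_j. \tag{9}$$
The equations for $(h_j,s_j)$ are of the type found by Mézard and Sakellariou [14]. Equation (9) is a time-dependent form of the linear equivalence proposed by Shen and Hu [15] and derived with the cavity method by Clark [16]. Our proof uses Gaussian interpolation [17,18].

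**Lemma 5.2.** *For fixed $t$, uniformly in the data above:*

*(a) If $|\nabla\phi_i(0)|$ and $\sup|\nabla^2\phi_i|$ are at most $C$, then*
$$\frac1d\sum_i\big|E\phi_i(y_{ti}-h_{ti},\tilde y_{ti}-h_{ti})-E\phi_i(Y_{ti}-h_{ti},\tilde Y_{ti}-h_{ti})\big|=o(1).$$

*(b) $\|\mathrm{Cov}(r_t,\tilde r_t)-S_t-U\|_2=o(1)$, where $U$ is the expectation of a bounded linear combination of unbalanced words. If $R_i^T\tilde R_j=0$ for all $i\ne j$, then $U=0$.*

*Proof.* Let $\tilde\zeta$ be a copy of $\zeta$ whose correlation with $\zeta$ is drawn uniformly from $[0,1]$. For Lipschitz maps we have the Gaussian covariance identity
$$\mathrm{Cov}(f(\zeta),\tilde f(\zeta))=E\big[\nabla f(\zeta)\,\nabla\tilde f(\tilde\zeta)^T\big].$$
Put $W_t=\nabla y_t(\zeta)\nabla\tilde y_t(\tilde\zeta)^T$, $D_t=\mathrm{diag}\,g_t'(y_t(\zeta))$ and $\tilde D_t=\mathrm{diag}\,g'_t(\tilde y_t(\tilde\zeta))$.

By the chain rule, $W_t$ is a sum of unbalanced words with coefficients $R_i^T\tilde R_j$, $i\neq j$, and a combination $X_t$ of nested words. The latter and $\omega_t=\omega(X_t)$ satisfy
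$$X_t=R_t^T\tilde R_t+FD_{t-1}X_{t-1}\tilde D_{t-1}F^T,\qquad \omega_t=R_t^T\tilde R_t+\gamma^2\tau(D_{t-1}\tilde D_{t-1})\omega_{t-1}.$$
Taking a matrix of signs for $\Delta$ in (8) gives
$$d^{-1}\textstyle\sum_i|(W_t)_{ii}-\omega_t|=o(1). \tag{10}$$
Given the correlation, $\omega_t$ has variance $O(1/d)$ by the Poincaré inequality.

We prove (a) by induction, for all choices of $R,\tilde R$ together. The hypothesis at time $t-1$ gives $\|Ey_t-h_t\|=o(1)$, and likewise for $\tilde y_t$. With (10) it also gives
$$E\omega_t=R_t^T\tilde R_t+\gamma^2\tau(\mathrm{Cov}(r_{t-1},\tilde r_{t-1}))+o(1)=q_t+o(1).$$
Hence $d^{-1}\sum_iE\big|E[(W_t)_{ii}\mid\zeta]-q_t\big|=o(1)$.

Interpolate between the centered pair $(y_{ti},\tilde y_{ti})$ and an independent centered copy of $(Y_{ti},\tilde Y_{ti})$, with weights $\sqrt x$ and $\sqrt{1-x}$. By the covariance identity, the derivative of $E\phi_i$ is bounded by $C$ times the sum of four such errors, one for each ordered pair of copies. This proves (a).

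For (b), write $\mathrm{Cov}(r_t,\tilde r_t)=\Xi_t+U$, where
$$\Xi_t=E[D_tX_t\tilde D_t]=E[D_tX_t^\circ\tilde D_t]+E[\omega_tD_t\tilde D_t].$$
By (10) and (a), the last term is $N_t+o(1)$ in $\|\cdot\|_2$. Let $D^\circ=D_t-ED_t$, and let $\Delta$ be any bounded random diagonal matrix. With independent copies labelled 1 and 2, (8) and the Poincaré inequality give
$$\|E[D^\circ X^\circ\Delta]\|_2^2=E\tau(D_2^\circ D_1^\circ X_1^\circ\Delta_1\Delta_2X_2^{\circ T})\le CE|\tau(D_1^\circ D_2^\circ)|+o(1)=o(1).$$
The same holds with $\tilde D_t-E\tilde D_t$ on the right. Thus the first term of $\Xi_t$ is $\bar D_tE[X_t^\circ]\bar D_t+o(1)$. Since $EX_t^\circ=F\Xi_{t-1}F^T-\gamma^2\tau(N_{t-1})+o(1)$, induction gives $\Xi_t=S_t+o(1)$. ∎

### 5.2 Long Times

For (1) with given stimuli, the recursion for means and variances reads
$$x_{t+1}=[\gamma G_{s_t}(h_t)/\sqrt d;\ u_{t+1}],\qquad h_{t+1}=Ax_{t+1},\qquad s_{t+1}=\sigma^2+\gamma^2\langle V_{s_t}(h_t)\rangle. \tag{11}$$
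In this subsection $x_t$ has the meaning given in (11), and solutions of (11) are called *orbits*. The recursion is Lipschitz in the distance $\|h-\tilde h\|+|s-\tilde s|$. It preserves
$$\mathcal X=\{\|h\|\le3\ell\}\times[\sigma^2,\sigma^2+\gamma^2].$$
We need all orbits to forget their starting point, in line with the predicted absence of a glass phase for asymmetric couplings [19].

**Lemma 5.3.** *Let $(h_0,s_0)\in\mathcal X$ and $0<\rho^2\le\sigma^2/2$. Run (11), with the same stimuli, from $(h_0+\rho\xi,\ s_0-\rho^2)$, where $\xi$ is standard Gaussian. Over any fixed horizon, with probability $1-o(1)$ in $\xi$, the two orbits are within $C_0\theta^{t/2}\rho$ at each time $t$. This is uniform in the starting point and the stimuli.*

*Proof.* Put $\rho_0=\rho$, $\bar s_t=s_t-\rho_t^2$ and $\rho_{t+1}^2=\gamma^2\langle\mathrm{Var}\,G_{\bar s_t}(h_t+\rho_tZ)\rangle$. By (2), $\rho_{t+1}^2/s_{t+1}\le\theta\rho_t^2/s_t$.

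Apply Lemma 5.2 to $y_0=h_0+\rho\xi$ and $y_{t+1}=FG_{\bar s_t}(y_t)+Bu_{t+1}$. Its Gaussian approximation has means $h_t$ and variance $\rho_t^2$, because $EG_{\bar s_t}(h+\rho_tZ)=G_{s_t}(h)$. Part (a), the Poincaré inequality and the law of total variance give, in probability,
$$\|y_t-h_t\|=\rho_t+o(1),\qquad\sigma^2+\gamma^2\langle V_{\bar s_t}(y_t)\rangle=\bar s_{t+1}+o(1).$$
Thus $(y_t,\bar s_t)$ solves (11) up to $o(1)$, and is within $o(1)$ of the perturbed orbit. ∎

Next we use Gaussian conditioning as in [20]. Suppose that a fixed number of *queries* $x$ are made, each a function of the earlier products $Ax$. Orthonormalize them to $o_1,o_2,\dots$, taking any new direction when a query is linearly dependent. By rotation invariance, the vectors $Ao_j$ form a standard Gaussian matrix $\zeta$.

Split $\zeta=[\zeta^-,\zeta^+]$ after column $n_0$, so that $Ax=\zeta^-x^-+\zeta^+x^+$ for every query. For $h=\zeta^-x^-+\zeta^+x^+$ and $\tilde h=\zeta^-x^-+\zeta^+\tilde x^+$ consider
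$$o^T[G_s(h)/\sqrt d;\,0],\qquad\langle G_s(h)G_{\tilde s}(\tilde h)\rangle,\qquad\langle V_s(h)\rangle. \tag{12}$$
Here $x^-,x^+,\tilde x^+$ are free parameters of norm at most $\ell$, $s,\tilde s\in[0,\sigma^2+\gamma^2]$, and $o$ is a unit vector in the span of $o_1,\dots,o_{n_0}$. Call $\zeta^+$ *$\delta$-bad* if $\|\zeta\|_{op}\le3\sqrt d$ and some quantity (12) differs by more than $\delta$ from its conditional mean given $\zeta^-$.

**Lemma 5.4.** *Given $\zeta^-$, the probability that $\zeta^+$ is $\delta$-bad is at most $Ce^{-\delta^2d/8}$.*

*Proof.* Each quantity is a sum of conditionally independent terms whose squared ranges sum to at most $4/d$. Apply Hoeffding's inequality with deviation $\delta/2$ on a net of the parameters. By the norm bound, the size of the net need not depend on $d$. ∎

**Lemma 5.5.** *For every $\varepsilon_0>0$ there is $L_0$ such that, w.h.p., any two orbits from $\mathcal X$ with the same stimuli are within $\varepsilon_0$ at all times $t\ge L_0$.*

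*Proof.* Call a state *$(\varepsilon,n,L)$-recurrent* if some stimulus sequence with length in $[n,L]$ brings its $h$-component back to within $\varepsilon$.

*Step 1. For all $\varepsilon,n$ there is $L$ such that, w.h.p., every orbit from $\mathcal X$ visits a recurrent state by time $L$.*

We may enlarge $n$. For $n\le i\le j-n$, the *replay* $(i,j)$ starts from the state at time $j$ and applies $u_{i+1},\dots,u_{i+n}$. Its *gap* is the distance of its final $h$ from $h_{i+n}$. If $j\le L$, a gap of at most $\varepsilon$ makes the state at time $i+n$ recurrent.

First fix the starting point and the stimuli. Divide the times after $n$ into consecutive windows. The queries of a window are those of the orbit and of all replays with $i,j$ in the window. Split $\zeta$ after the $n_0$ queries preceding the window, and give time $t$ the label $(x_t^-,|x_t^+|^2,s_t)$. Labels lie in a bounded subset of $\mathbb R^{n_0+2}$. Choose the window so long that it must contain times $i\le j-n$ whose labels are within $\delta$.

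Suppose that $\|A\|_{op}\le3\sqrt d$ and the window is not $\delta$-bad. By (12), the next label is then a $C_0$-Lipschitz function of the present label and the next stimulus, up to an error $C_0\delta$. These constants do not depend on $n_0$. The replay $(i,j)$ and the segment starting at $i$ therefore have labels within $o_\delta(1)$ for $n$ steps. Here $o_\delta(1)\to0$ as $\delta\to0$, for fixed $n$ and uniformly in $n_0$.

Index both segments by $t=0,\dots,n$, and mark the replay by a tilde. At a cost $o_\delta(1)$ we may make their labels equal. Then (12), (3) and (2) give
$$|x_{t+1}-\tilde x_{t+1}|^2=\gamma^2\|G_{s_t}(h_t)-G_{\tilde s_t}(\tilde h_t)\|^2\le\frac{s_{t+1}-\sigma^2}{s_t}|x_t-\tilde x_t|^2+o_\delta(1).$$
So $|x_t-\tilde x_t|^2/s_t$ contracts by $\theta$, up to $o_\delta(1)$. Taking $n$ large and then $\delta$ small makes the gap at most $\varepsilon/2$. With $N$ windows, Lemma 5.4 bounds by $Ce^{-N\delta^2d/8}$ the probability that the norm bound holds and all gaps exceed $\varepsilon/2$. Let $L$ be the end of the last window.

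Now suppose that some orbit from $\mathcal X$ has all gaps above $\varepsilon$. Apply Lemma 5.3, with $\rho^2=\sigma^2/2$, along it and its finitely many replays. For large $n$, with probability at least $1/2$ we have $\|\xi\|\le2$ and all perturbed gaps exceed $3\varepsilon/4$. They still exceed $\varepsilon/2$ after the initial variance and the stimuli are rounded to a net with $e^{O(c)}$ points.

The Gaussian density is at most $(2\pi\rho^2)^{-d/2}$. Hence, for some net point, the starting vectors with all gaps above $\varepsilon/2$ fill a fraction at least $e^{-C_0d}$ of the ball $\|h\|\le3\ell+2\rho$. By Fubini's theorem and Markov's inequality, this has probability at most $Ce^{O(c)+C_0d-N\delta^2d/8}$. Choose $N$ large.

*Step 2. Orbits from recurrent states have Gaussian statistics.*

We argue by a first moment, as in the counting of equilibria [21]. Let a tilde now mark the reference orbit, which starts from $(0,\sigma^2)$ and receives the same stimuli. Call time $t$ *$\eta$-typical* if all averages
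$$\langle G_s(Ax)G_{s'}(Ax')\rangle,\quad\langle V_s(Ax)\rangle,\qquad x,x'\in\{x_t,\tilde x_t\},\quad s,s'\le\sigma^2+\gamma^2,$$
are within $\eta$ of their expectations under an independent copy of $A$.

We claim that for each $\eta$ there are $\varepsilon,n$ with the following property. For all fixed $L,L'$, w.h.p., whenever an orbit from $\mathcal X$ is $(\varepsilon,n,L)$-recurrent at a time $t_0\le L$, all times in $(t_0,L+L']$ are $\eta$-typical.

Suppose that such an orbit has an atypical time. Perturb its state at $t_0$ as in Lemma 5.3. Choose $\rho$, depending only on $\eta$ and the model constants, so that the time is still not $3\eta/4$-typical. Put $\iota=\eta^2/64$, and choose $\varepsilon,n$ with $\varepsilon+C_0\theta^{n/2}\rho<\iota\rho/4$. Round the variance and all stimuli, including those of the returning loop, to a net with $e^{O(c)}$ points.

For a net point, let $\Omega$ be the set of vectors $h$, used as the state at time $t_0$, such that

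- the loop from $h$ ends within $(1+\iota/2)\rho$ of $h$, and
- some time in $(t_0,L+L']$ is not $\eta/2$-typical.

For our net point, $h_{t_0}+\rho\xi\in\Omega$ with probability $1-o(1)$. Restricting to $\|\xi\|=1+o(1)$ gives
$$\mathrm{vol}\,\Omega\ge(2\pi e\rho^2)^{d/2}e^{-o(d)}.$$

On the other hand, fix the net point and $h$. Apply Lemma 5.4, with $n_0=0$, to the queries of the loop, the continuation and the reference orbit. If $h\in\Omega$ and the norm bound holds, then $\zeta$ is $\eta/2$-bad. Also $\|h-\zeta x\|\le(1+\iota)\rho$ for some $x$ in a fixed finite net. The law of $\zeta$ does not depend on $h$, so we may integrate over $h$ first:
$$E\big[\mathrm{vol}\,\Omega;\ \|A\|_{op}\le3\sqrt d\big]\le Ce^{-\eta^2d/32}(1+\iota)^d(2\pi e\rho^2)^{d/2}.$$
Since $c=o(d)$, Markov's inequality and a union bound prove the claim.

*Step 3. Contraction.*

Count time from $t_0$. By typicality, $|x_t|^2+s_t$ and $|\tilde x_t|^2+\tilde s_t$ obey the recursion for $v_t$ in (5), up to $C_0\eta$. By Lemma 4.1 they differ by at most $C_0(\eta+\theta^t)$.

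Normalize $|x_t|^2$, $|\tilde x_t|^2$ and $x_t^T\tilde x_t$ to correlations using these variances. The three correlations lie in $[-\theta,\theta]$. They obey the same correlation recursion, with $z=1$, up to $C_0(\eta+\theta^t)$. Lemma 4.1 now gives
$$|x_t-\tilde x_t|^2+|s_t-\tilde s_t|\le C_0(\eta+t\theta^t).$$
Also $\|h_t-\tilde h_t\|\le3|x_t-\tilde x_t|$.

Choose $\eta$ small, take $\varepsilon,n$ from Step 2 and $L$ from Step 1, and let $L'$ be large. Every orbit is then within $\varepsilon_0/2$ of the reference at time $L_0=L+L'$. Invariance of $\mathcal X$ covers all later times. ∎

For $b\in\mathbb R^{d\times L}$, let $r(b)$ be the activity after $L$ steps of (1), with the columns of $b$ in place of the drives $Bu_j$. Put $H(b)=E_\xi[r(b)r(b)^T]$ and $w_t=[u_{t-L+1},\dots,u_t]$.

**Corollary 5.6.** *For every $\varepsilon>0$ and all large fixed $L$, w.h.p. and uniformly over interrogations,*
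$$\Big\|\hat\Sigma-\frac1T\sum_{L\le t<T}H(Bw_t)\Big\|_1\le\varepsilon.$$

*Proof.* Apply a fixed stimulus sequence $w$ from an arbitrary activity in $[-1,1]^d$, which we absorb in $b_1$. By Lemma 5.2, the second moment after $L$ steps is $m_Lm_L^T+S_L+o(1)$ in $\|\cdot\|_1$. Expanding (9) gives
$$S_L=\sum_{j<L}\Pi_j\Delta_j\Pi_j^T,\qquad\Pi_j=\bar D_LF\cdots\bar D_{L-j+1}F.$$
By (2), the matrices $\Delta_j$ are diagonal with entries in $[0,1]$, and $\gamma^2\tau(\bar D_t^2)\le\theta s_{t+1}/s_t$. Lemma 5.1 then gives $\tau(\Pi_j\Pi_j^T)\le C_0\theta^j+o(1)$.

Thus, to any given accuracy, only a bounded number of final states of the orbit matter. By Lemma 5.5 the second moment is within $\varepsilon/2$ of $H(Bw)$, for all $w$ and all initial activities.

Let $r_t^w$ be the activity obtained from the actual $r_{t-L}$ with the actual noise and the stimuli $w$. For $\|Q\|_{op}\le1$, let $X_t$ be $d^{-1}(r_t^w)^TQr_t^w$ minus its conditional mean at time $t-L$. Gaussian concentration bounds the conditional mean of $e^{dX_t^2/C}$ by 2. Treating the residue classes modulo $L$ separately and using Hölder's inequality, we get
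$$\Pr\Big(\frac1T\sum_t|X_t|>\frac\varepsilon4\Big)\le2^Te^{-dT/C}.$$
Nets for $Q$ and $w$ have $e^{O(d^2)}$ points, and $T/d\to\infty$. So w.h.p. $T^{-1}\sum_t|X_t|\le\varepsilon/3$ for all $Q$ and all fixed $w$.

The same argument allows a different fixed $w$ at each time. A net for the whole sequence $(w_t)$ has $e^{O(cT)}=e^{o(dT)}$ points, so the union bound still applies. In particular it covers the realized sequence, for which $r_t^{w_t}=r_t$. Duality between $\|\cdot\|_1$ and $\|\cdot\|_{op}$ completes the proof. ∎

## 6 Counting the Channels

Fix an odd $k$ and $0<\varepsilon<1$. Choose a polynomial in $2^{-n}$, denoted $\psi(n)$, with
$$\psi(n)=0\quad(0\le n\le k),\qquad|\psi(n)-1|\le\varepsilon\quad(n>k).$$
To find one, multiply $\prod_{n\le k}(x-2^{-n})$ by a polynomial approximation of its reciprocal on $[0,2^{-k-1}]$.

Let $M:\mathbb R^{d\times L}\to[-1,1]^d$ be odd, $C$-Lipschitz and independent of $B$. Let $M=\sum_nM_n$ be its Hermite expansion for a standard Gaussian argument $b$, and put $M_\psi=\sum_n\psi(n)M_n$. The Ornstein–Uhlenbeck operator $\mathsf P_z$ multiplies $M_n$ by $z^n$. Hence $M_\psi$ is a finite combination of the maps $\mathsf P_{2^{-j}}M$, so it is Lipschitz and has bounded entries.

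A *frame* is a $c\times L$ matrix $\Theta$ with orthonormal columns. For each frame, $B\Theta$ is standard Gaussian. The next lemma extends the polynomial approximation of kernel matrices in [22] to such maps $M$. Part (a) uses a device from Pisier's theory of K-convexity [23].

**Lemma 6.1.** *Let $c\to\infty$.*

*(a) If $\alpha k<1$, then w.h.p. there is a subspace of dimension $o(d)$ that lies within $\|\cdot\|$-distance $3\varepsilon$ of $(M-M_\psi)(B\Theta)$ for every frame $\Theta$.*

*(b) Let $\Theta$ be a uniformly random frame, and let $Y$ be a matrix-valued function independent of $B$. Then*
$$E_B\|E_\Theta Y(B\Theta)-EY(b)\|_2^2\to0$$
*if $E\|Y(b)\|_2^2\le C$. The same holds for $Y=M_\psi M_\psi^T$ if $\alpha(k+2)>1$.*

*Proof.* (a) Put $M_\le=\sum_{n\le k}M_n$. The vector $M_\le(B\Theta)$ is a polynomial of degree at most $k$ in $\Theta$. It therefore stays in a subspace of dimension at most $(cL+1)^k=o(d)$. It remains to control $\phi=|M-M_\psi-M_\le|$, whose mean is at most $\varepsilon\sqrt d$.

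For $i<k$, the Jacobian $\nabla M_{i+1}$ is the component of degree $i$ of $\nabla M$. Let $\eta=d^{-\iota}$ with $\iota>0$ small, and fix $N$ with $\iota(N+1-k)\ge1$. Solve the Vandermonde system
$$\sum_{j=0}^N\mu_j(j\eta)^n=\mathbf 1\{n=i\},\qquad0\le n\le N.$$
Then $|\mu_j|\le C\eta^{-k}$, and for $n>N$ the left side is $O(1/d)$. Thus $\nabla M_{i+1}$ differs from $\sum_j\mu_j\mathsf P_{j\eta}\nabla M$ by $o(1)$ in mean square Frobenius norm. Since $\|\nabla M\|_{op}\le C$, the $L^2$ norm of $\|\nabla M_{i+1}\|_{op}$ is at most $Cd^{k\iota}$.

We also have $z^i\|\nabla M_{i+1}\|_{op}\le\mathsf P_z\|\nabla M_{i+1}\|_{op}$. Hypercontractivity, with $z=(p-1)^{-1/2}$, bounds the $L^p$ norm by $Cp^{i/2}d^{k\iota}$. The Gaussian moment inequality [23] now gives
$$\|\phi-E\phi\|_{L^p}\le C\sqrt p\,\big\||\nabla\phi|\big\|_{L^p}\le Cp^{k/2}d^{k\iota}.$$
For $p=c\log d$ and small $\iota$ this is $o(\sqrt d)$. Hence $\Pr(\phi>2\varepsilon\sqrt d)\le e^{-p}$. Take a union bound over a net of $e^{O(c)}$ frames, and extend to all frames by the Lipschitz continuity of $M-M_\psi$.

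(b) Let $\Theta,\tilde\Theta$ be independent and put $z=\|\Theta^T\tilde\Theta\|_{op}$. Then $Ez^j=O(c^{-j/2})$ for each $j$. Given the frames, Hermite components of different degrees in $B\Theta$ and $B\tilde\Theta$ are orthogonal. Those of degree $n$ have correlation at most $z^n$, as a singular value decomposition of $\Theta^T\tilde\Theta$ shows. The quantity to be estimated is therefore at most $E\Psi(z)$, where
$$\Psi(z)=\sum_{n\ge1}z^nE\|Y_n\|_2^2.$$
In the first case $\Psi(z)\le Cz$, and we are done.

In the second case let $b^z$ be a $z$-correlated copy of $b$. The product $M_\psi(b)^TM_\psi(b^z)$ has mean at most $Cdz^{k+2}$, because $M$ is odd. Its variance is at most $Cd$ by the Poincaré inequality. Therefore
$$\Psi(z)\le d^{-1}E\big(M_\psi(b)^TM_\psi(b^z)\big)^2\le C\big(1+(z/z_0)^{2k+4}\big),\qquad z_0=d^{-1/(2k+4)}.$$
Since $\Psi(z)/z$ is nondecreasing, this improves to $\Psi(z)\le C\big(z/z_0+(z/z_0)^{2k+4}\big)$. Finally, $c^{-1/2}/z_0\to0$. ∎

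**Proof of Theorem 4.2.** Unused channels do not change $I$, so in (i) we may assume $c\to\infty$. Let $k$ be finite for now. Fix $\delta$, then $\varepsilon\ll\delta$, then a large $L$.

*Removing the low degrees.* Factor $w_t=\Theta_tR_t$, with $\Theta_t$ a frame and $R_t\in\mathbb R^{L\times L}$. Round $R_t$ to a sufficiently fine finite set. For each $R$ in that set, put
$$M(b)=E_\xi r(bR),\qquad Y_R(b)=M_\psi(b)M_\psi(b)^T+\mathrm{Cov}_\xi\,r(bR),\qquad\bar Y=\frac1T\sum_tY_{R_t}(B\Theta_t).$$
Conditionally on $F$, Lemma 6.1 applies to $M$.

By Corollary 5.6 and Lemma 6.1(a), w.h.p. $\hat\Sigma$ is within $C_0\varepsilon$ in $\|\cdot\|_1$ of a positive semidefinite matrix that differs from $\bar Y$ in rank $o(d)$. On positive semidefinite matrices, $\tau\log(\cdot+\delta)$ is $1/\delta$-Lipschitz in $\|\cdot\|_1$. By interlacing and boundedness of the normalized traces, the change of rank $o(d)$ alters it by $o(1)$. Thus
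$$|\tau\log(\hat\Sigma+\delta)-\tau\log(\bar Y+\delta)|\le C_0\varepsilon/\delta+o(1). \tag{13}$$

*The Gaussian average.* We have
$$EY_R(b)=E[rr^T]-\sum_n(1-\psi(n)^2)\,E[M_nM_n^T].$$
The last sum is a finite combination of the matrices $\sum_nz^nE[M_nM_n^T]$, with $z=2^{-j}$. Each of these is the cross-covariance of two networks with $z$-correlated drives and independent noises.

Apply Lemma 5.2 to these matrices and to $E[rr^T]$. The means vanish and $\bar D_t=a_t$. We have $N_t=\chi_t(z)$ for the cross-covariances and $N_t=\kappa_t$ for $E[rr^T]$, with (5) started at rest. Equation (9) is linear in $(N_t)$. Writing $\Sigma_d(\beta)=\sum_j\beta_j\gamma^{-2j}F^j(F^j)^T$, we obtain
$$\|EY_R(b)-\Sigma_d(\beta^R)-U_R\|_2=o(1). \tag{14}$$
Here $U_R$ is unbalanced as in Lemma 5.2, and it vanishes for diagonal $R$.

The vector $\beta^R\in\mathbb R^L$ is given by the expression inside the expectation in (7), with $f_t$ replaced by $\kappa_t-\sum_n(1-\psi(n)^2)\chi_{t,n}$, where $\chi_{t,n}$ are the coefficients of $\chi_t$. This changes $f_t$ by at most $3\varepsilon$. By Lemma 4.1, for large $L$ the time average of $\beta^{R_t}$ is within $C_0\varepsilon+o(1)$ of $\beta(\hat\nu)$ in $\ell^1$.

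*Upper bound.* From a fixed finite subset of $\mathbb R_+^L$ choose $\beta'$ within $C_0\varepsilon$ of $\beta(\hat\nu)$. Put $W=(\Sigma_d(\beta')+\delta)^{-1}$. By concavity,
$$\tau\log(\bar Y+\delta)\le\tau\log W^{-1}+\tau\big(W(\bar Y-\Sigma_d(\beta'))\big). \tag{15}$$
For each of the finitely many pairs $(\beta',R)$, the function $b\mapsto\tau(WY_R(b))$ is $C/\sqrt d$-Lipschitz. Gaussian concentration and a net of $e^{O(c)}$ frames show that, w.h.p., its value at $B\Theta$ is within $o(1)$ of its mean for every frame. This includes the frames chosen by feedback.

Also $\tau(WU_R)=o(1)$. Indeed, $W$ is uniformly approximable by polynomials in $\Sigma_d(\beta')$, and their products with $U_R$ are unbalanced. By (14), the last term of (15) is at most $C_0\varepsilon/\delta+o(1)$.

By Lemma 5.1, polynomial approximation and $\beta_0\ge1/C_0$, the first term of (15) is within $C_0(\delta+\varepsilon/\delta)+o(1)$ of $\Phi_k(\hat\nu)$. The variable $\tau\log(\hat\Sigma+\delta)$ is bounded, so we may take expectations. Use (13) and Lemma 3.1, and let $\varepsilon\to0$ and then $\delta\to0$. This proves (i) for finite $k$. Uniform convergence of $\Phi_k$ gives the case $k=\infty$.

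*Lower bound.* With independent uniform directions, Gram–Schmidt orthogonalization makes each $\Theta_t$ a uniform frame. The matrix $R_t$ is within $o(1)$ in mean of a deterministic diagonal matrix, which we use instead.

Given $A$, the summands of $\bar Y$ are $L$-dependent and satisfy $\|Y_R\|_2^2\le Cd$. Hence $\bar Y$ differs from its conditional mean by $O(\sqrt{d/T})$ in root mean square $\|\cdot\|_2$.

Lemma 6.1(b) applies to both terms of $Y_R$, since the covariance term has bounded operator norm by the Poincaré inequality. Now (14), with $U_R=0$, gives $\|\bar Y-\Sigma_d(\beta')\|_1\le C_0\varepsilon+o(1)$ w.h.p. Equation (13) and Lemma 3.1 prove (ii).

For $k=\infty$ take $\psi=0$. This discards the positive semidefinite term $MM^T$, so the required half of (13) holds by monotonicity. The rest is unchanged. ∎

## 7 Greedy, Random and Zero Interrogation

For the zero stimulus, (5) has a fixed point $v_*$ with slope $a_*$. Since $g'=1-g^2$, we have $\kappa_t=1-a_t$. Put
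$$\mu=\gamma^2a_*^2,\qquad e_*=(1-a_*)(1-\mu).$$
Then $\mu<1$ by (6), and $\beta_j=e_*\mu^j$ for every $k$. Let $\Phi^0$ be the resulting value of (7). By Theorem 4.2 it is the limit of $J$ under passive observation.

**Corollary 7.1.** *Fix $\gamma<1$, $P$ and an odd $k$. As $\sigma\to0$,*
$$\Phi_k^*-\Phi^0=\log\sigma^{-2}+O(1),\qquad\Phi_\infty^*-\Phi^0\le\log\frac1{1-\gamma^2}+o(1).$$
*Moreover, $\Phi_k^*>\Phi_{k+2}^*$ for all sufficiently small $\sigma$.*

*Proof.* Telescoping gives $\sum_j\beta_j=Ef_0$. Monotonicity and Jensen's inequality therefore give $\log Ee_0\le\Phi_k\le\log Ef_0\le0$.

For $k=\infty$, inequality (3) gives $f_t\le v_t-q_t(1)=\sigma^2+\gamma^2f_{t-1}$. Consequently
$$\log(\sigma^2a_*^2)\le\Phi^0\le\Phi^*_\infty\le\log\frac{\sigma^2}{1-\gamma^2}.$$
Here $a_*\to1$, because $v_*\le\sigma^2/(1-\gamma^2)$.

The Fourier transform of $g'$ is $\pi\omega/\sinh(\pi\omega/2)>0$. Hence every odd coefficient in (4) is positive. For finite $k$, (6) shows that replacing $k+2$ by $k$ raises $e_t$ by at least
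$$\frac{p_t^{k+2}}{(k+2)!}\big(Eg^{(k+2)}(\sqrt{v_t}Z)\big)^2.$$
With $p_t\equiv P$, this bounds $\Phi_k^*$ below uniformly in $\sigma\le1$ and proves the displayed estimates.

For small $\sigma$, a maximizer of $\Phi_{k+2}$ is thus not the zero envelope. At that maximizer, passing to $k$ strictly raises $\beta_0$ and lowers no $\beta_j$. ∎

**Corollary 7.2.** *Suppose that*
$$\frac{a_*(1-\sigma^2a_*)}{e_*}<1-\frac2{1+\sqrt{1+4\mu}}. \tag{16}$$
*This holds whenever $\gamma^2+\sigma^2$ exceeds an absolute constant. Then there is $\eta=\eta(\gamma,\sigma,P)>0$ such that, for every $\alpha<1$ and every interrogation,*
$$J\le\Phi^0-\eta\,E\Big[\frac1T\sum_t|u_t|^2\Big]+o(1).$$
*In particular, the zero stimulus is asymptotically optimal, and the greedy rule of [3] loses at least $\eta P$.*

*Proof.* Monotonicity of (5) gives $v_t\ge v_*+p_t$. The function $v\mapsto Eg'(\sqrt vZ)$ has a negative derivative. Hence $\varphi_t=1-a_t^2/a_*^2$ satisfies $p_t/C_0\le\varphi_t\le1$.

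The quantity $a_t\sqrt{v_t}=E[Zg(\sqrt{v_t}Z)]$ increases with $v_t$. So (6) yields
$$e_t\le\sigma^2a_t^2+1-a_t-a_t^2v_t\le e_*+(a_*-a_t)-\sigma^2a_*^2\varphi_t\le e_*(1+K\varphi_t),$$
where $K$ is the positive part of the left side of (16). By stationarity,
$$\frac{\beta_j(\nu)}{e_*\mu^j}\le1+\big(K-\mathbf 1\{j\ge1\}\big)E_\nu\varphi_0.$$

Let $S=\sum_j\mu^j\mathsf F^j\mathsf F^{*j}$ and $\pi_j=\mu^j\tau(S^{-1}\mathsf F^j\mathsf F^{*j})$. The $\pi_j$ are nonnegative and sum to one. Concavity gives
$$\Phi_k(\nu)-\Phi^0\le\sum_j\pi_j\Big(\frac{\beta_j(\nu)}{e_*\mu^j}-1\Big)\le-(1-\pi_0-K)\,E_\nu\varphi_0.$$
By the Marchenko–Pastur law, $\pi_0\le\tau((1+\mu\mathsf F\mathsf F^*)^{-1})=2/(1+\sqrt{1+4\mu})$. Thus (16) implies $1-\pi_0-K>0$. Now apply Theorem 4.2(i) with $k=1$. The greedy rule maximizes $x_t^TK_{t-1}^{-1}x_t$, a strictly convex function of $u_t$, so it always has $p_t=P$.

Finally let $\gamma^2+\sigma^2\to\infty$. Since $a_*<1/\gamma$ and $v_*\ge\sigma^2$, we get $a_*\to0$ and $a_*^2v_*\to2/\pi$. If $\sigma^2a_*\ge1$, then (16) is immediate. Otherwise $\mu(1-a_*)=a_*^2(v_*-\sigma^2)\to2/\pi$. The left side of (16) then tends to zero and the right side to a positive number. ∎

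## 8 Discussion and Conclusions

For model (1) with the Gaussian prior, we have reduced the optimization of a whole closed-loop experiment to the choice of a scalar power envelope. Under the assumptions of Theorem 4.2, the envelope can be chosen before any data are seen. The number of channels enters only through the largest odd $k$ with $c^k\ll d$.

The closest precedent for the staircase is the work of Ghorbani, Mei, Misiakiewicz and Montanari [22] on random features and kernels. Their setting corresponds to a feedforward layer with random inputs. Here the weights are reused for polynomially many steps, and the upper bound covers inputs chosen by feedback.

Classical mean-field limits for random networks hold over a fixed horizon [24]. The linear equivalence of [15,16] concerns autonomous networks or drives that are independent across neurons. Stimuli passing through few channels are not of this kind. The subtraction of $[\chi_t]_k$ accounts for the difference.

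In [3] the zero stimulus served the estimation of the noise, a task set against the estimation of the weights. Corollary 7.2 shows that in large, strongly coupled networks it also maximizes the information per synapse. This criterion is dominated by the $d^2$ recurrent weights, and the zero stimulus reveals nothing about the $dc$ input weights. A vanishing fraction of randomly stimulated steps can be added for those without changing the limit of $J$.

Several questions remain open. We have not determined the optimum at $\alpha=\frac13,\frac15,\dots$, nor for $c$ or $T$ proportional to $d$. We have not treated further delays or an unknown noise covariance, and the proof gives no useful rate in $d$. When (16) fails, we have characterized the best envelope by (7) but have not found it in closed form.
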